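# When Do Approximate Closed-Loop Equilibria Scale Independently of the Number of Agents?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field methods promise equilibria at a cost that does not grow with the number $N$ of agents. For Markov-Nash equilibria, which must hold at every joint state, existing guarantees need structure such as monotone rewards or a short horizon. We study discounted games with finitely many individual states and actions and *arbitrary* Lipschitz rewards. Suppose that agents do not affect one another's transitions, that in every state an agent's action affects its own transition, and that public shocks leave the set of possible moves unchanged. For any fixed game of this kind we construct, in $\mathrm{poly}(1/\epsilon)$ operations, one stationary policy that is an $\epsilon$-Markov-Nash equilibrium for all $N\ge\mathrm{poly}(1/\epsilon)$. If, in addition, all actions allow the same next states, a variant that uses the agents' indices has error $O(\log^2N/\sqrt N)$. We then show that the first hypothesis cannot be relaxed to weak dependence. For every $K$ there is a fixed game, with transitions that depend arbitrarily weakly on the population, in which no deterministic algorithm computes equilibrium actions to a certain constant accuracy in time $O(N^K)$. This lower bound uses no complexity conjecture.

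## 1 Introduction

Mguni, Jennings and Munoz de Cote (2018) set the goal of computing closed-loop equilibria of $N$-player stochastic games at a cost independent of $N$. Their solution concept, the Markov-Nash equilibrium (M-NE), requires best responses from *every* joint state. They assume monotone rewards. They also assume that agents do not influence each other's transitions, and regard this as no loss of generality. This paper asks which of the two assumptions the goal depends on.

Most mean field approximation theorems fix the initial distribution (Saldi, Başar and Raginsky 2018), and then give an error $O(1/\sqrt N)$ over a fixed horizon (Yardim, Goldman and He 2024). Guarantees at all states usually come from a solution of the master equation, or a *master policy*. Such solutions are available under monotonicity or uniqueness (Cardaliaguet et al. 2019; Perrin et al. 2022) and under a regularising common noise (Bayraktar et al. 2021). The closest work is that of Höfer, Soner and Yılmaz (2025). They link Markov perfect equilibria of discrete finite-player and mean field games without monotonicity, for strongly convex costs, small time steps and short horizons.

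With general rewards, the future that justifies today's actions may be one of several equilibria available tomorrow. A Markov policy has no record of which one was intended. As a result, an exact master policy need not exist (Proposition 1).

We obtain the following results for discounted games with finitely many individual states and actions and Lipschitz rewards.

- Suppose that transitions are decoupled, that actions affect them in every state, and that shocks preserve the set of possible moves. Then one policy, computed without reference to $N$, is an $\epsilon$-M-NE for all large $N$ (Theorem 1). No monotonicity, potential, uniqueness or ergodicity is needed. Given simulators, a shared random seed and a few bounds on the game, agents can learn it without communicating (Corollary 1).
- If also the possible next states do not depend on the action, policies that use the agents' indices achieve error $O(\log^2N/\sqrt N)$ at all states (Theorem 2).
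- If transitions may depend on the population, however weakly, then for each $K$ some fixed game defeats every deterministic $O(N^K)$-time algorithm at constant accuracy (Theorem 3).

Decoupling is therefore a real restriction, whereas monotonicity can be dropped. Earlier hardness results (Daskalakis, Golowich and Zhang 2023; Yardim, Goldman and He 2024) concern growing models and rest on the hardness of PPAD. In Theorem 3 only the population grows.

Several ingredients are borrowed. Continuation values serve as state variables in Abreu, Pearce and Stacchetti (1990), Duffie et al. (1994) and Miao (2006). Kubler and Polemarchakis (2004) obtain Markov $\epsilon$-equilibria in economies that may lack exact ones. Barlo, Carmona and Sabourian (2009) store history in small changes of actions. Our code is the quantisation index modulation of Chen and Wornell (2001). Our contribution is to make such a memory survive sampling noise and deviations, uniformly in $N$, even when the individual dynamics are reducible or periodic.

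The lower bound uses the stack encoding of Siegelmann and Sontag (1995), whose tolerance of noise in bounded space is in the spirit of Asarin and Bouajjani (2001). It also uses alternation (Chandra, Kozen and Stockmeyer 1981), and amplifies sampling noise as Yardim, Goldman and He (2024) do.

Section 2 formulates the problem, Section 3 exhibits the obstruction in the infinite population, and Section 4 states the theorems. All proofs are in the supplementary material.

## 2 Background

### Problem formulation: $N$-Player Stochastic Games

Let $\mathcal S$, $\mathcal A$ and $\mathcal Z$ be finite sets of individual states, actions and public shocks, and let $d=|\mathcal S|$. Write $\Delta$ for the distributions on $\mathcal S$ and $\|\cdot\|$ for the $\ell^1$ norm. A joint state is $y=(z,x)\in\mathcal Z\times\mathcal S^N$, with empirical distribution $m_x=\frac1N\sum_i\delta_{x^i}$.

The agents choose actions simultaneously. Agent $i$ receives $r(x^i,a^i,z,m_x)\in[0,1]$ and moves according to $P(\cdot\mid x^i,a^i,z,m_x)$. The shock moves according to a kernel $\Theta(\cdot\mid z)$. All these moves are conditionally independent. Throughout, $r$ is $L$-Lipschitz in $m$, with $L\ge1$. For $\gamma\in(0,1)$, the payoff of agent $i$ is

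$$J^i[y,\boldsymbol\pi]=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\,r(x^i_t,a^i_t,z_t,m_{x_t}).$$

A *game* means the data $(\mathcal S,\mathcal A,\mathcal Z,P,\Theta,r,\gamma)$, which do not involve $N$. Finite horizons $T$ are included: let $z$ count time, multiply the reward at time $t\le T$ by $\gamma^{T-t}$, and pay nothing afterwards.

**Definition 1.** A profile of stationary policies $\pi^i(\cdot\mid y)$ is an *$\epsilon$-M-NE* if, from every joint state $y$, no agent gains more than $\epsilon$ by switching to any other strategy, including a history-dependent one.

An exact M-NE exists for each $N$ (Fink 1964). The issue is the cost of finding one. We use the following assumptions where indicated.

**Assumption 1 (decoupling).** $P$ does not depend on $m$. The graph $G$ of pairs $(s,s')$ with $P(s'\mid s,a,z)>0$ for some $a$ is the same for every $z$.

**Assumption 2 (actions matter).** For each $(s,z)$ there are two actions with different transition laws (at every $m$, if $P$ depends on $m$).

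**Assumption 3 (common support).** The support of $P(\cdot\mid s,a,z)$ does not depend on $a$.

The second part of Assumption 1 is automatic without shocks. Assumption 2 holds, for instance, if the state records the last action.

### Mean Field Games

A *decision rule* $\pi$ assigns a distribution over actions to each $s\in\mathcal S$. Under Assumption 1 it induces the matrix

$$P^z_\pi(s,s')=\sum_a\pi(a\mid s)\,P(s'\mid s,a,z).$$

We treat distributions as row vectors and functions as column vectors. A *population policy* assigns a decision rule $\pi(z,m)$ to each $(z,m)\in\mathcal Z\times\Delta$. An infinite population using it follows $m_{t+1}=m_tP^{z_t}_{\pi(z_t,m_t)}$.

**Definition 2.** A population policy is an *$\epsilon$-master policy* if, from every $(s,z,m)$, a single agent facing this flow gains at most $\epsilon$ by deviating.

## 3 Systems with Infinitely Many Agents

One might hope to solve the mean field game from each $m$ and assemble the solutions into a feedback policy. This can fail for every choice of solutions.

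**Proposition 1.** *There is a game with ten states, two actions, no shock and rewards affine in $m$, satisfying Assumptions 1 and 2, that has no exact master policy. Moreover, there are $c>0$ and a segment in $\Delta$ with the following property. For all small $\epsilon>0$, under any $\epsilon$-master policy, the share of agents taking action $1$ swings from below $0.1$ to above $0.9$ at least $c/\epsilon$ times along the segment.*

A general construction must therefore be sensitive to fine details of $m$. Ours uses those details as a memory.

## 4 Theoretical Contribution

### One Policy for All Large Populations

**Theorem 1.** *Fix a game satisfying Assumptions 1 and 2. There are constants $C,c$, depending only on the game, such that for each $\epsilon\in(0,\frac12]$ some population policy has these properties.*

1. *It is an $\epsilon$-master policy.*
2. *Used by all agents, it is an $\epsilon$-M-NE for every $N\ge C\epsilon^{-c}$.*
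3. *It can be constructed, and evaluated at any given $(z,m)$, with at most $C\epsilon^{-c}$ arithmetic operations and evaluations of $r$.*

Comparisons and rounding count as arithmetic operations. The policy rests on a finite table of continuation values. At each step the agents tilt their action probabilities slightly, so that the low-order digits of tomorrow's distribution name the table entry that justifies today's actions.

### Learning in Large Populations

A *simulator* takes $(s,a,z,m)$ and returns a sample of one agent's next state, the next shock, and a reward in $[0,1]$ with mean $r(s,a,z,m)$. Let $p\in(0,\frac12]$ be a lower bound on the positive values of $P$ and on the $\ell^1$ distances between the two laws in Assumption 2.

**Corollary 1.** *Fix a game satisfying Assumptions 1 and 2. Suppose the agents know $\mathcal S,\mathcal A,\mathcal Z,\gamma,L,p$, share a random seed, and have private simulators. Each can compute a population policy from $\mathrm{poly}(1/\epsilon,1/\delta)$ samples, without communication, so that the following holds for $N\ge\mathrm{poly}(1/\epsilon)$. For each agent, with probability at least $1-\delta$, its policy is an $\epsilon$-best response to the others' policies at all joint states. With $O(\log N)$ times as many samples, the profile is an $\epsilon$-M-NE with probability at least $1-\delta$.*

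### The Approximation Error

Definition 1 allows policies to use the agents' indices. The memory can then be divided among groups, each carrying one bit.

**Theorem 2.** *Fix a game satisfying Assumptions 1–3. There are constants $C,c$ such that, for each $\epsilon\in(0,\frac12]$, one table constructed in $C\epsilon^{-c}$ operations yields an $\epsilon$-M-NE for every*

$$N\ge C\epsilon^{-2}\log^4(2/\epsilon).$$

*The agents are split by index into $O(\log(2/\epsilon))$ groups. Each uses only its own state and group, the shock, and the groups' empirical distributions. In particular, the construction attains error $O(\log^2N/\sqrt N)$.*

Up to logarithms, this is the familiar rate for a single initial distribution, now at every joint state and without monotonicity.

### Coupled Dynamics Need Not Scale

For a fixed game without shocks, the *$\epsilon$-equilibrium task* is as follows. Given $x\in\mathcal S^N$ and an agent $i$, output a number within $\frac14$ of the probability that $i$ takes action $1$ at $x$ in some $\epsilon$-M-NE. The equilibrium may vary with the input.

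**Theorem 3.** *Let $K\ge1$ be an integer.*

1. *There is a game for which no deterministic Turing machine solves the $10^{-7}$-equilibrium task in time $O(N^K)$. It has $O(K)$ states, two actions, no shock and $\gamma=1/100$, and satisfies Assumption 2. Its rewards and transitions are continuous and piecewise affine in $m$, with rational coefficients.*
2. *For every $\beta>0$, the same lower bound holds for some finite game satisfying Assumption 2 whose transitions are $\beta$-Lipschitz in $m$. Its size, its discount factor and the accuracy $\epsilon>0$ depend on $K$ and $\beta$ only.*

*Both statements remain true if the task allows history-dependent profiles that are $\epsilon$-Nash after every history.*

There are fewer than $(N+1)^d$ empirical distributions. Part 1 gives a lower bound $N^{\Omega(d)}$, so a single action can cost a fixed power of their number.

## 5 Conclusion

In finite discounted games satisfying Assumptions 1 and 2, approximate closed-loop equilibria scale independently of the population for all Lipschitz rewards. Arbitrarily weak coupling of the transitions can destroy this property.

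The results have limits. Agents must observe the empirical distribution, and the exponent in Theorem 1 grows with the number of states. The lower bound concerns worst-case joint states and an infinite horizon. We leave open continuous state spaces, the removal of Assumption 2, and whether anonymous policies attain the rate of Theorem 2.

## Supplementary Material

### Technical Proofs

#### Proof of Theorem 1

We first show that the population can be kept near a reference path indefinitely. We then build a finite table of reference points, encode its entries in the population, and verify incentives.

**Step 1: tracking.** Call a stochastic matrix *$\alpha$-regular* if its positive entries are exactly the edges of $G$ and are all at least $\alpha$. Call $m'$ a *$\rho$-step from $m$ under $M$* if $\|m'-mM\|\le\rho$ and $m'=mM'$ for some stochastic matrix $M'$ supported on $G$. The second condition is what stops errors from accumulating.

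**Lemma 1.** *Let $0<\alpha\le\frac12$ and $0<\rho\le\frac14$. Put $\kappa=(\alpha/2)^{d^2}$ and $k=\lceil\kappa^{-1}\ln(1/\rho)\rceil$. There are sets $\mathcal R_0,\dots,\mathcal R_k\subseteq\Delta^2$ such that:*

- *(a) if $\|m-\mu\|\le\rho$, then $(m,\mu)\in\mathcal R_0$;*
- *(b) if $(m,\mu)\in\mathcal R_j$, then $\|m-\mu\|\le28k\rho$;*
- *(c) if $(m,\mu)\in\mathcal R_j$ and $m',\mu'$ are $\rho$-steps from $m,\mu$ under the same $\alpha$-regular matrix $M$, then $(m',\mu')\in\mathcal R_{\min(j+1,k)}$.*

*Membership is decided by a linear program whose dimensions depend only on $d$.*

*Proof.* Let $T$ be the set of states outside the closed communicating classes of $G$. The other states split into cyclic classes. There is a permutation $C\mapsto C^+$ of the cyclic classes such that all edges from $C$ end in $C^+$. Put $b=\alpha/2$.

*Transient mass.* Let $\ell(s)\le d$ be the length of a shortest walk from $s$ to $\mathcal S\setminus T$, and let $h(s)=1-b^{\ell(s)}$. Then $h=0$ off $T$ and $h\ge\frac12$ on $T$. For $s\in T$,

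$$Mh(s)\le1-\alpha b^{\ell(s)-1}=h(s)-b^{\ell(s)}\le(1-\kappa)h(s).\tag{1}$$

Off $T$ we have $Mh=0$. Hence $\mu'h\le(1-\kappa)\mu h+\rho$.

*Mass of the classes.* Define

$$e(m,\mu)=1-\sum_C\min\{m(C),\mu(C)\}.$$

Steps move mass along $G$, so $m'(C^+)\ge m(C)$ and $\mu'(C^+)\ge\mu(C)$. Thus $e(m',\mu')\le e(m,\mu)$, with no error term.

*Mixing within classes.* Two states $s,s'$ of one cyclic class have walks of equal length to a common state. The least such length $\ell(s,s')$ is at most $d^2$, since a shortest walk of pairs repeats no pair. Put $D(s,s')=1-b^{\ell(s,s')}$ for these pairs. For all other pairs put $D(s,s')=\mathbf 1\{s\ne s'\}$.

Off the diagonal, $D$ lies in $[\frac12,1]$, so it is a metric. Its optimal transport distance $W$ satisfies

$$\tfrac14\|m-\mu\|\le W(m,\mu)\le\tfrac12\|m-\mu\|.$$

An optimal coupling gives each $C\times C$ mass $\min\{m(C),\mu(C)\}$. Otherwise it would charge pairs $(s,t)$ and $(t',s')$ with $s,s'\in C$ and $t,t'\notin C$. Both cost $1$, and moving mass to $(s,s')$ and $(t',t)$ would be cheaper. So the mass outside $\bigcup_C C\times C$ equals $e(m,\mu)$.

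Advance this coupling by $M$, moving equal states together. Let distinct states of one cyclic class take the first steps of their shortest meeting walks jointly with probability at least $\alpha$. As in (1), their expected cost shrinks by a factor $1-\kappa$. The cost of the remaining pairs cannot increase. The two $\rho$-steps add at most $\rho/2$ each, so

$$W(m',\mu')\le(1-\kappa)W(m,\mu)+\kappa\,e(m,\mu)+\rho.\tag{2}$$

Now define

$$\mathcal R_j=\{\|m-\mu\|\le(2j+1)\rho,\ \ \mu h\le(1-\kappa)^j+j\rho\}\qquad(j<k),$$

$$\mathcal R_k=\{e(m,\mu)\le6k\rho,\ \ W(m,\mu)\le7k\rho\}.$$

Claims (a) and (b) and the membership test are immediate. Stochastic matrices do not expand $\|\cdot\|$, which together with the bound on $\mu'h$ gives (c) for $j<k-1$.

A step from $\mathcal R_{k-1}$ gives $\|m'-\mu'\|\le3k\rho$ and $\mu'(T)\le2\mu'h\le4k\rho$, because $(1-\kappa)^k\le\rho$. Since $e(m',\mu')\le\mu'(T)+\frac12\|m'-\mu'\|$, the new pair lies in $\mathcal R_k$.

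Finally, $\mathcal R_k$ is preserved: $e$ does not increase, and (2) gives $W(m',\mu')\le7k\rho-\kappa k\rho+\rho\le7k\rho$. ∎

**Step 2: the table.** Set

$$\eta=\frac{(1-\gamma)\epsilon}{4L+8},\qquad\tau=\frac{\eta}{|\mathcal A|},\qquad\alpha=\tau p.$$

Let $\Pi_\tau$ be the decision rules that give every action probability at least $\tau$. For $\pi\in\Pi_\tau$, every $P^z_\pi$ is $\alpha$-regular. Let $\rho\le\frac14$ be the largest power of $\frac12$ with $28k\rho\le\eta$. Then

$$1/\rho=O\big((\kappa\eta)^{-1}\log(1/(\kappa\eta))\big).\tag{3}$$

Put $n=\lceil d^2/\rho\rceil$, and let $\Delta_n$ be the distributions whose entries are multiples of $1/n$. Each $m\in\Delta$ has a rounding $[m]\in\Delta_n$ within distance $\rho$.

Each $\mu\in\Delta_n$ also has a $\rho$-step in $\Delta_n$ under any $\alpha$-regular $M$. To obtain it, for each $s$ round the numbers $n\mu(s)M(s,s')$ to their floors or ceilings, preserving their integer sum. Zeros stay zero, and the total error in the distribution is at most $d^2/n$.

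A *node* is a pair $u=(\mu,V)$ with $\mu\in\Delta_n$ and $V:\mathcal S\times\mathcal Z\to\eta\mathbb Z\cap[0,1]$. Write

$$Q_z[\mu,V'](s,a)=(1-\gamma)\,r(s,a,z,\mu)+\gamma\sum_{s',z'}P(s'\mid s,a,z)\,\Theta(z'\mid z)\,V'(s',z').$$

The node $(\mu',V')$ is a *$z$-successor* of $(\mu,V)$, with witness $\pi\in\Pi_\tau$, if $\mu'$ is a $\rho$-step from $\mu$ under $P^z_\pi$ and $Q=Q_z[\mu,V']$ satisfies, for all $s$,

$$\max_aQ(s,a)-(L+2)\eta\ \le\ V(s,z)\ \le\ \sum_a\pi(a\mid s)\,Q(s,a)+(L+2)\eta.\tag{4}$$

Finding a witness is a linear program of fixed dimensions in $(\pi,M')$.

Let $\mathcal U_0$ be the set of all nodes. Let $\mathcal U_{t+1}$ consist of the nodes that have a $z$-successor in $\mathcal U_t$ for every $z$. These finite sets decrease, so they stabilise at some $\mathcal U=\mathcal U_H$. Every node of $\mathcal U$ has, for every $z$, a $z$-successor in $\mathcal U$.

**Lemma 2.** *For each $\mu\in\Delta_n$, the set $\mathcal U$ contains a node $(\mu,V)$.*

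*Proof.* Assign a rule $\pi_\omega\in\Pi_\tau$ to each nonempty word $\omega$ over $\mathcal Z$ of length at most $H$. Define $m_\emptyset=\mu$ and $m_{\omega z}=m_\omega P^z_{\pi_{\omega z}}$. Put $V_\omega=0$ for $|\omega|=H$, and recursively

$$V_\omega(s,z)=\max_{\pi\in\Pi_\tau}\sum_a\pi(a\mid s)\,Q_z[m_\omega,V_{\omega z}](s,a).$$

These quantities are continuous in the assigned rules, and the sets of maximisers are nonempty, compact and convex. By Kakutani's theorem we may choose the rules so that each $\pi_{\omega z}$ attains its maxima.

Put $\mu_\emptyset=\mu$, and let $\mu_{\omega z}\in\Delta_n$ be a $\rho$-step from $\mu_\omega$ under $P^z_{\pi_{\omega z}}$. Lemma 1 gives $\|m_\omega-\mu_\omega\|\le\eta$ for all $\omega$. Round $V_\omega$ down to multiples of $\eta$, obtaining $\bar V_\omega$.

Replacing $(m_\omega,V_{\omega z})$ by $(\mu_\omega,\bar V_{\omega z})$ raises $Q_z$ by at most $L\eta$ and lowers it by at most $(L+1)\eta$. Restricting a maximum to $\Pi_\tau$ loses at most $\eta$. Hence (4) holds, and $(\mu_{\omega z},\bar V_{\omega z})$ is a $z$-successor of $(\mu_\omega,\bar V_\omega)$.

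By backward induction, $(\mu_\omega,\bar V_\omega)\in\mathcal U_{H-|\omega|}$. The empty word gives the claim. ∎

Fix such a node $u_0(\mu)$ for each $\mu$. For each $u\in\mathcal U$ and each $z$, fix a $z$-successor in $\mathcal U$ and a witness. These choices form the table.

**Step 3: the policy.** Put $g=p/(4d^2|\mathcal Z|)$. There are a function $w:\mathcal S\to[0,1]$ and actions $a^\pm=a^\pm(s,z)$ such that

$$\big(P(\cdot\mid s,a^+,z)-P(\cdot\mid s,a^-,z)\big)\,w\ge g\qquad\text{for all }s,z.$$

Indeed, each difference of laws in Assumption 2 has an entry of modulus at least $p/d$. For a uniformly random $w$, its product with $w$ has modulus below $g$ with probability at most $2gd/p$. A union bound over $(s,z)$ leaves probability at least $\frac12$, and we name the two actions according to the sign. Such a $w$ can be found by one linear program per choice of the actions.

A *label* is a pair $(u,j)$, where $u$ is a node and $0\le j\le k$. Let $\Lambda$ be the number of labels. Choose integers $B,q$ with $q^B\ge\Lambda$, and give the labels distinct names in $(\mathbb Z/q\mathbb Z)^B$. Split the agents into $B$ groups by their index modulo $B$. Set

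$$\theta=\min\{\tau,\rho/4\},\qquad\sigma=\frac{g\theta}{dq}.$$

The *digit* of a group with empirical distribution $\nu$ is $\lfloor\nu w/\sigma+\frac12\rfloor\bmod q$. At the joint state $(z,x)$, with $m=m_x$, each agent proceeds as follows.

1. **Read.** If the $B$ digits name a label $(u,j)$ with $u=(\mu,V)\in\mathcal U$ and $(m,\mu)\in\mathcal R_j$, adopt it. Otherwise adopt $(u_0([m]),0)$. In both cases the adopted label $((\mu,V),j)$ satisfies $(m,\mu)\in\mathcal R_j$.
2. **Plan.** Look up the $z$-successor $u'=(\mu',V')$ and its witness $\pi$. The *intended label* is $(u',\min(j+1,k))$.
3. **Write.** Let $\nu$ be the distribution of the agent's group, and $s^*$ its first most populated state. Modify $\pi$ at $s^*$ by moving probability $v\in[0,\theta]$ from $a^-$ to $a^+$. Take the least $v$ for which the modified rule $\tilde\pi$ makes $\nu P^z_{\tilde\pi}w/\sigma$ an integer congruent to this group's digit in the intended label. Play $\tilde\pi$.

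The modification is feasible because $\theta\le\tau$. A suitable $v$ exists because $\nu(s^*)\ge1/d$, so $\nu P^z_{\tilde\pi}w/\sigma$ sweeps an interval of length at least $q$.

**Lemma 3.** *Suppose every group has at least $n_*=8\sigma^{-2}\ln(2(B+d)/\eta)$ members. Fix a joint state, an agent $i$, and any move of $i$ along $G$. If the others follow the policy, the label adopted at the next step is the intended one with probability at least $1-\eta$.*

*Proof.* First let $i$ follow the policy too. The moves are then independent. Consider the $B$ group averages of $w$ and the $d$ entries of the next empirical distribution. By Hoeffding's inequality, all are within $\sigma/4$ of their means, except with probability $2(B+d)e^{-n_*\sigma^2/8}=\eta$. The mean distribution is within $2\theta\le\rho/2$ of $mP^z_\pi$.

Now substitute the given move of $i$. A group average changes by at most $1/n_*\le\sigma/8$, and the distribution by at most $2/N\le\sigma/4$. Every group average is therefore within $3\sigma/8$ of its target, so all digits are correct.

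Since $d\sigma\le\rho/4$, the next distribution $m'$ is within $5\rho/8$ of $mP^z_\pi$. All agents moved along $G$, so $m'$ is a $\rho$-step. By Lemma 1(c), the intended label passes the test in Read. ∎

**Step 4: incentives.** Define $U^i(z,x)=V(x^i,z)$, where $(\mu,V)$ is the node adopted at $x$. Suppose the other agents follow the policy, and put

$$F(y,a)=(1-\gamma)\,r(x^i,a,z,m_x)+\gamma\,\mathbb E[U^i(y')\mid y,\ a^i=a].$$

Lemma 1(b) gives $\|m_x-\mu\|\le\eta$. The others' moves are independent of the move of $i$ and of the next shock. Lemma 3 therefore yields

$$|F(y,a)-Q_z[\mu,V'](x^i,a)|\le(L+1)\eta.$$

Passing from $\pi$ to $\tilde\pi$ changes an average of $Q_z$ by at most $\theta\le\eta$. With (4), we obtain at every $y$

$$\max_aF(y,a)-(2L+4)\eta\ \le\ U^i(y)\ \le\ \sum_a\tilde\pi(a\mid x^i)\,F(y,a)+(2L+4)\eta.\tag{5}$$

Iterating the left inequality shows that no strategy earns more than $U^i(y)+(2L+4)\eta/(1-\gamma)=U^i(y)+\epsilon/2$. Iterating the right one shows that the policy earns at least $U^i(y)-\epsilon/2$. The profile is thus an $\epsilon$-M-NE whenever every group has at least $n_*$ members.

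Take $B=1$ and $q=\Lambda$. The construction is then a population policy that does not involve $N$. By (3), both $k$ and $n$ are polynomially bounded in $1/\epsilon$. So are

$$\Lambda\le(k+1)(n+1)^d(1+1/\eta)^{d|\mathcal Z|}$$

and $n_*$. This proves part 2.

The table needs at most $|\mathcal Z|\Lambda^2$ linear programs of fixed dimensions and at most $\Lambda$ rounds of elimination. Evaluation needs table look-ups, a membership test and a bounded number of further operations. This proves part 3.

In the infinite population, the conclusion of Lemma 3 holds surely. Step 4 then applies with $y=(s,z,m)$ and gives part 1. ∎

#### Proof of Theorem 2

Under Assumption 3 every $P^z_\pi$ is $p$-regular, so we may take $\alpha=p$ in Step 2. Then $\kappa$ is constant, and (3) gives $1/\rho=O(\epsilon^{-1}\log(2/\epsilon))$.

Choose $q=2$ and $B=\lceil\log_2\Lambda\rceil=O(\log(2/\epsilon))$. Now $1/\sigma=O(\epsilon^{-1}\log(2/\epsilon))$, so

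$$B\lceil n_*\rceil=O\big(\epsilon^{-2}\log^4(2/\epsilon)\big).$$

Step 4 applies whenever $N\ge B\lceil n_*\rceil$. For large $N$, this condition holds with $\epsilon$ a sufficiently large constant multiple of $\log^2N/\sqrt N$. ∎

#### Proof of Corollary 1

Use the parameters of Theorem 1 with $p/2$ in place of $p$, and put $\xi=\sigma/20$. All of them are known to the agents.

*Robustness.* Build the policy for an estimated game with the following properties:

- $\hat P$ has the same zeros as $P$;
- the rows of $\hat P$ and $\hat\Theta$ are within $\xi$ of the true rows;
- $\hat r$ is $L$-Lipschitz and within $\eta$ of $r$.

This game satisfies Assumptions 1 and 2 with bound $p/2$. Use the policy in the true game, and let at most $\xi N$ other agents follow arbitrary population policies.

In Lemma 3, the average of $w$ moves by a further $2\xi$ at most, and the distribution by a further $3\xi$. Since $3\sigma/8+2\xi<\sigma/2$ and $5\rho/8+3\xi\le\rho$, the lemma still holds. The errors in (5) grow by at most $\eta+2\xi\le2\eta$. Every agent using the policy therefore plays a $2\epsilon$-best response at all joint states.

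*Agreement.* We use shared random rounding (Impagliazzo et al. 2022). Each agent estimates $E=\mathrm{poly}(1/\epsilon)$ numbers: the entries of $P$ and $\Theta$, and the values of $r$ on an $\eta/(4L)$-net of $\Delta$. It replaces each estimate by the centre of its cell in a grid of mesh $\xi'=\xi/(d+|\mathcal Z|)$, truncated to $[0,1]$. The seed supplies a uniformly random offset for this grid.

The agent then sets unobserved transitions to zero and normalises the rows. It defines $\hat r$ at $m$ as the minimum over net points $\mu$ of the rounded value plus $L\|m-\mu\|$, capped at $1$.

Say that an agent *succeeds* if it observes every possible transition of $P$ and each estimate lies in the cell of the true value. All successful agents obtain the same estimated game, and it has the three properties above. They therefore compute the same policy. An agent whose estimate violates the assumptions plays uniformly.

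With probability at least $1-\delta/3$, every true value is at distance at least $\delta\xi'/(6E)$ from the cell boundaries. Given this, Hoeffding's inequality shows that $\mathrm{poly}(1/\epsilon,1/\delta)$ samples reduce each agent's failure probability to $\delta\xi/3$. By Markov's inequality, more than $\xi N$ agents fail with probability at most $\delta/3$. A union bound proves the first claim, after halving $\epsilon$.

For the second claim, reduce each failure probability to $\delta/(3N)$. ∎

#### Proof of Theorem 3

We make most of the population simulate a machine, regardless of anyone's actions. The remaining agents bet on each other's next action, which carries the machine's answer back to the first step. Notation in this proof is local.

**Step 1: the machine.** A *sweeping machine* has a finite control, a choice bit, and two stacks called source and target. Its symbols lie in $\{0,1\}^h$, with $0^h$ as the blank. The stacks together hold $n$ non-blank symbols, with blanks underneath. There are two kinds of move.

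- If the source is nonempty, the machine pops its top symbol, pushes a non-blank symbol on the target, and updates the control. The result depends only on the control and the popped symbol. The choice bit is unchanged.
- If the source is empty, the machine *turns*. It exchanges the stacks, updates the control as a function of the control and the choice bit, and takes a new choice bit. The two values of that bit give two successors. The old control marks the turn as existential or universal.

Some control states accept or reject, and never change afterwards. Configurations with these controls have value $1$ and $0$ respectively. If all branches from any other configuration reach such a control, its value is defined recursively. It is the value of its successor, the maximum over successors at an existential turn, and the minimum at a universal turn.

By the time hierarchy theorem and the quadratic simulation of several tapes by one (Hartmanis and Stearns 1965), there is a binary language $\mathcal L$ with two properties. A one-tape machine decides it in time $2^{c_0Kn}$ for large $n$, with $c_0$ an absolute constant. No multitape machine decides it in time $O(2^{7Kn})$.

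We apply the simulation of Chandra, Kozen and Stockmeyer (1981). The content of a tape cell at time $t$, including any head information, is a function of three cells at time $t-1$. To verify a claimed content, an alternating machine guesses these three contents, checks the local rule, and universally selects one to verify. At time $0$ it consults the input. Its initial claim is that the final configuration accepts. All branches halt, since $t$ decreases.

This machine stores only the input, a time and a position. They fit in $n$ cells of $O(K)$ bits each. With $O(1)$ more bits per cell for the head and the endpoints, a bounded number of sweeps simulates each of its moves. To branch, the sweeping machine takes a choice bit at a turn, makes an idle sweep, and reads the bit at the next turn.

We obtain a sweeping machine with $h=O(K)$ whose initial configuration, for long inputs, has value $1$ exactly when the input lies in $\mathcal L$.

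**Step 2: the dynamics.** There are $R=2h+3$ classes of agents, and no agent changes class. One class consists of *bettors*, whose state records their last two actions. The others are *registers*: one for each of the $h$ bit tracks of each stack, one for the control, and one called the coin.

A register agent's state records a bit and its last action. The game thus has $4R$ states and satisfies Assumption 2. The *value* of a register is $R$ times the mass of its members holding bit $1$. At each step every member of register $\ell$ redraws its bit, choosing $1$ with probability $F_\ell\in[0,\frac34]$, a function of the register values.

A stack track with bits $b_1,b_2,\dots$ from the top has code $\sum_j2b_j4^{-j}$. This lies in $[0,\frac16]$ if $b_1=0$, and in $[\frac12,\frac23]$ if $b_1=1$. Give the control states distinct rational codes in $[0,\frac12]$. We read the registers as follows.

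- A source register shows top bit $0$ if it is at most $\frac14$, and top bit $1$ if it is at least $\frac5{12}$.
- The control is read from small disjoint closed rational intervals centred at its codes.
- At a turn, the coin shows $0$ if it is at most $\frac38$, and $1$ if it is at least $\frac58$.

The possible readings define finitely many closed boxes of register values, at positive distance from each other. On each box define $F$ by the following table. Here $X$ and $X'$ are the source and target values of a track, $b$ and $b'$ are its popped and pushed bits, and $f$ is the coin value.

| Register | Ordinary move | Turn |
|---|---|---|
| source | $4X-2b$ | $X'$ |
| target | $(X'+2b')/4$ | $0$ |
| control | code of the next control | code of the next control |
| coin | $\frac12+2\cdot10^4(f-\frac12)$ | $\frac12$ |

Truncate the coin formula to $[\frac14,\frac34]$ and the others to $[0,\frac34]$. To extend $F_\ell$ everywhere, subtract from each box's formula a large rational multiple of the sup-distance to that box. Then take the maximum of these functions and $0$. The result is continuous and piecewise affine, and agrees with the table on the boxes.

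For inputs of length $n$, set

$$M=100^n,\qquad N=RM,\qquad\xi=7^{-n},\qquad D_j=\min\Big\{\frac18,\ \frac{10^{4j}}{200\sqrt M}\Big\}.$$

A joint state *represents* a configuration with $j$ symbols on the target if:

- every class has $M$ members;
- the control, target and source registers are within $\xi$, $2\xi$ and $3\cdot5^j\xi$ of their respective codes;
- $f\ge\frac12+D_j$ if the choice bit is $1$, and $f\le\frac12-D_j$ if it is $0$.

For large $n$ such a state is read correctly, because $5^n\xi\to0$ and $D_n=\frac18$.

**Lemma 4.** *Let $n$ be large, and let the joint state represent a configuration. Whatever the actions, after an ordinary move the next state represents the successor with probability at least $0.98$. After a turn it represents each successor with probability at least $0.49$.*

*Proof.* Each new register value has mean $F_\ell$ and variance at most $1/(4M)$. Since $M\xi^2\to\infty$, all stack and control registers are within $\xi$ of their means with probability $1-o(1)$. Truncation does not increase their errors.

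After an ordinary move, the source error is at most $12\cdot5^j\xi+\xi\le3\cdot5^{j+1}\xi$, and the target error is at most $\xi/2+\xi$. After a turn, these errors are at most $3\xi$ and $0$.

Next consider the coin. In an ordinary move its new mean is at distance at least $2D_{j+1}$ from $\frac12$, on the same side as before. By Chebyshev's inequality, its condition fails with probability at most $1/(4MD_1^2)=10^{-4}$.

After a turn, $Mf$ is binomial with parameters $M$ and $\frac12$, and each atom has mass at most $1/\sqrt M$. Hence $|f-\frac12|<D_0$ has probability at most $0.01+o(1)$. By symmetry, each side is reached with probability at least $0.495-o(1)$. ∎

**Step 3: the rewards.** Define a threshold $\vartheta(m)$ on the boxes. It equals $-\frac12$ for an accepting control and $\frac32$ for a rejecting one. For other controls it equals $\frac14$ at an existential turn, $\frac34$ at a universal turn, and $\frac12$ at an ordinary move. Extend $\vartheta+\frac12$ as we extended $F_\ell$, so that $\vartheta\in[-\frac12,\frac32]$ everywhere.

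Register agents receive reward $0$. Let $Y_{t-1}$ be $R$ times the mass, at time $t$, of bettors whose last action was $1$, capped at $1$. With equal classes, it is the share of bettors who chose $1$ at time $t-1$. A bettor with actions $a_t$ receives

$$\tfrac14\big(2+a_{t-2}Y_{t-1}-\gamma^2\vartheta(m_t)\,a_t\big)\in[0,1].$$

This is a function of its state, its action and $m_t$.

**Lemma 5.** *Let $n$ be large, and consider a profile that is $10^{-7}$-Nash after every history. If the current state represents a configuration of value $v$, then every bettor plays $v$ with probability at least $0.9$.*

*Proof.* Call the current time $0$, and measure payoffs in units of $(1-\gamma)\gamma^2/4$. Up to a constant, a bettor's payoff is the expectation of

$$\gamma^{-1}a_{-1}Y_0+\sum_{t\ge0}\gamma^ta_t\big(Y_{t+1}-\vartheta(m_t)\big).$$

Its current action changes the first term by at most $100/M$. Whatever anyone does later, the terms with $t\ge1$ total at most $1.5/99$ in modulus.

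Suppose the bettor resumes its strategy after this step. For large $n$, the advantage of action $1$ over action $0$ is then within $0.032$ of

$$A=\mathbb E[Y_1\mid a_0=1]-\vartheta(m_0).$$

We use induction on the height of the computation tree. At an accepting control $A\ge\frac12$, and at a rejecting one $A\le-\frac12$. Otherwise, Lemma 4 and the induction hypothesis bound $\mathbb E[Y_1\mid a_0=1]$ as follows.

- If all successors have value $1$, it is at least $0.98\cdot0.9=0.882$.
- If all successors have value $0$, it is at most $0.118$.
- If the two successors differ, it lies in $[0.441,0.559]$.

Comparison with the thresholds gives $A\ge0.132$ when $v=1$, and $A\le-0.132$ when $v=0$. Action $v$ therefore has an advantage of at least $0.1$ units.

A bettor who plays $1-v$ with probability above $0.1$ would gain more than $0.01(1-\gamma)\gamma^2/4>10^{-7}$ by switching to $v$. This is impossible. ∎

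The bound $0.9$ is restored at each step, so neither discounting nor the length of the computation weakens the conclusion.

**Step 4: the reduction.** Given an input of length $n$, write down a joint state representing the initial configuration. This takes time $N\,\mathrm{poly}(n)$. By Lemma 5, solving the equilibrium task for one bettor and comparing the answer with $\frac12$ decides membership in $\mathcal L$.

Since $N=R\cdot100^n$ and $100<2^7$, an $O(N^K)$ algorithm would decide $\mathcal L$ in time $O(2^{7Kn})$. This contradiction proves part 1, including its history-dependent version.

**Step 5: weak coupling.** Replace each step by $J$ substeps. Add to every agent's state a counter modulo $J$ and a record of its latest action, so that Assumption 2 still holds.

Give each register agent a draft bit, initially $0$. In each substep, a draft bit equal to $0$ becomes $1$ with probability

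$$1-(1-F_\ell)^{1/J}.$$

Here $F_\ell$ is computed from the original bits, which stay frozen. At the end of the last substep, the draft replaces the original bit and is reset to $0$. The new bit equals $1$ with probability exactly $F_\ell$.

Because $F_\ell\le\frac34$, the displayed probability is $(4/J)$-Lipschitz in $F_\ell$. No other part of the transition depends on $m$. For large $J$, the kernel is therefore $\beta$-Lipschitz.

Record bets and pay rewards only in the first substep, and use the discount factor $100^{-1/J}$. Start with all counters and draft bits at $0$. Observed every $J$ substeps, the dynamics are those of the original game, and payoffs are multiplied by a positive constant depending only on $J$.

Lemma 5 holds for histories ending at these times, with the accuracy multiplied by that constant. Step 4 then gives part 2. ∎

#### Proof of Proposition 1

Let $\gamma=\frac12$, and let all letters below range over $\{0,1\}$. Transitions are deterministic:

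$$(0,b)\xrightarrow{a}(1,a)\xrightarrow{a'}(2,a,a')\xrightarrow{a''}(3,a''),\qquad(3,b)\xrightarrow{a}(3,a).$$

Assumptions 1 and 2 hold. The reward is $(4+\tilde r)/8$, where:

- at $(0,b)$, action $a$ gives $\tilde r=a\,m(0,1)/2$;
- at $(2,a,a')$, we set $\tilde r=-a(X+Y)+a'(Y+3X-2)$, with $X$ the mass of the states $(2,1,\cdot)$ and $Y$ the mass of the states $(2,\cdot,1)$;
- elsewhere $\tilde r=0$.

Start with all mass in stage $0$, and put $t=2m(0,1)\in[0,2]$. Then $X$ and $Y$ are the shares choosing $1$ in the first and second steps. The distribution at time $1$ depends only on $X$. A population policy thus makes $Y$ a function $Y(X)$ that does not depend on $t$.

An agent's payoff is a constant plus $\frac1{32}[a(t-X-Y)+a'(Y+3X-2)]$. Put $e=32\epsilon$, and assume $e\le1/200$. Averaging the equilibrium condition over initial states gives

$$(1-X)(t-X-Y)^++X(X+Y-t)^+\le e,$$

$$(1-Y)(Y+3X-2)^++Y(2-3X-Y)^+\le e.$$

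Let $t\in[0.45,0.55]$. If $X+Y<t$, then $1-X\ge0.45$. So in every case $X+Y\ge t-3e$.

If $X<0.1$, the second inequality gives $Y\le2e$, which contradicts this bound. Hence $X\ge0.1$, and the first inequality gives $X+Y\le t+10e\le0.6$. It follows that $2-3X-Y\ge0.2$. Therefore $Y(X)\le5e$ and $|X-t|\le10e$.

Both inequalities are invariant under $(X,Y,t)\mapsto(1-X,1-Y,2-t)$. The initial parameter $1+t$ therefore yields some $\tilde X$ with $|\tilde X-t|\le10e$ and $Y(\tilde X)\ge1-5e$.

For $\epsilon=0$, this says that $Y(t)$ equals both $0$ and $1$, which is impossible. For $\epsilon>0$, every $t\in[0.45,0.55]$ is within $320\epsilon$ of a point where $Y<0.1$ and of a point where $Y>0.9$. This gives the stated number of swings along the segment of stage-$1$ distributions. ∎
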